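# Bounded Total Rank and Universal Approximation in Diagonal plus Low-Rank Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal plus low-rank (DLoR) network has weight matrices $\alpha I+UV^T$. Chen, Li, Kim and Lavaei proved that rank one per layer gives universal approximation at fixed width, with no bound on the rank summed over all layers. We ask whether this *total rank* can stay bounded as the error tends to zero. For tanh, sigmoid, Softplus, GELU, SiLU, leaky ReLU and many other activations, it can. Every continuous map from a compact subset of $\mathbb R^n$ to $\mathbb R^m$ is a uniform limit of networks of width $n+m+3$ in which $2n+4$ layers have a rank-one update and all other weight matrices are multiples of the identity. In $L^p$, four rank-one layers suffice for all $n$ and $m$. In the uniform norm the order $n$ is optimal: total rank $\lfloor n/2\rfloor$ is necessary for every continuous activation, width and depth. Finally, we determine exactly which piecewise $C^1$ activations allow bounded width and bounded total rank together. There are two exceptional families, and ReLU belongs to one of them.

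## 1 Introduction

Low-rank parameterizations save resources by restricting how neurons are mixed. Chen et al. (2026) identified two obstructions for purely low-rank networks from $\mathbb R^n$ to $\mathbb R^m$. *Orthogonal blindness* forces the first layer to have rank $n$, and *affine collapse* forces the last to have rank $m$. They showed that after adding a multiple of the identity, rank-one updates are universal at width $n+m+2$. They also computed the cost of a single matrix as a product of DLoR factors. For a generic $n\times n$ matrix, the update ranks must sum to about $n$.

That sum is equally meaningful for a whole network. A layer with weight $\alpha I$ passes nothing between neurons, and a rank-one update passes one real number. The total rank therefore counts all the numbers that the neurons ever exchange. This leads to our question: **how much total rank does an arbitrary continuous map cost at fixed width?**

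Simulating a dense approximant layer by layer suggests that the cost diverges as the error decreases. For ReLU it does. For most other activations, any continuous map costs no more than about two dense $n\times n$ layers, whatever the accuracy and the number of outputs. Our contributions are the following.

- **A limit on the identity path.** Uniform universality requires total rank at least $\lfloor n/2\rfloor$, and at least $n$ if $m\ge 2n$ (Theorem 1).
- **The common-drift framework.** Layers of weight $\alpha I$ can give different neurons arbitrary small perturbations, up to a drift shared by all of them (Theorem 2).
- **Universality with bounded total rank.** At bounded width, total rank $\min\{2n+4,\ n+m+1\}$ suffices in the uniform norm, and total rank $4$ suffices in $L^p$ (Theorem 3).
- **The exact class of activations.** Bounded width and bounded total rank suffice if and only if differences of two width-one networks are dense in $C[0,1]$. We list all activations for which this fails (Theorem 4).

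## 2 Related Work

**Rank-constrained universal approximation.** The result of Chen et al. builds on the deep narrow networks of Kidger and Lyons (2020). Residual networks with one neuron per branch are also universal (Lin and Jegelka, 2018), and Zhou et al. (2026) bound their minimal block width. These works bound the rank of each mixing step and let the number of such steps grow. We bound the number of steps as well.

**Networks of fixed size.** Maiorov and Pinkus (1999) used Kolmogorov's superposition theorem to obtain universal networks of fixed size with a specially designed activation, and we borrow their reduction to one variable. Later work simplified the activation and reduced the size (Yarotsky, 2021; Cheng et al., 2026). Standard activations admit no such architecture (Yarotsky, 2021, Theorem 5), so something must grow. In our networks only the number of layers of weight $\alpha I$ grows. Ismailov (2026) characterizes universal Kolmogorov–Arnold networks with one nonlinear edge function, without bounding their size.

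**Compositions in one dimension.** Duan et al. (2022) showed that width-one leaky ReLU networks approximate every monotone continuous function. We reuse their argument for activations with such a kink. For smooth activations we study infinitesimal generators of a semigroup of maps, an idea found in Loewner (1964) and, for residual networks, in Li et al. (2023). The final density step follows Leshno et al. (1993).

**Communication and topology.** Abelson (1980) bounded the number of real messages needed for exact computation by smooth protocols. Our lower bound concerns approximation and assumes only continuity. It uses the configurations of spheres from Gromov's waist theorem (2003). The idea of playing topologically forced grids against generic polynomials appears in Blagojević et al. (2013).

## 3 Theoretical Limits of Bounded Total Rank

A *DLoR layer* of width $N$ is a map $A(z)=(\alpha I_N+E)z+b$. Its *update rank* is $\operatorname{rank}E$, and it is a *scalar layer* if $E=0$. A *block* is a composition $A_L\circ\rho\circ\cdots\circ\rho\circ A_1$, with the activation $\rho$ applied coordinatewise. As in Chen et al., a *network* pads its input with zeros, applies a block, and selects $m$ coordinates.

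**Definition 1 (Total Rank).** The total rank of a block or network is the sum of its update ranks. We write $\mathcal N(N,R)$ for the networks of width $N$, total rank at most $R$, and arbitrary depth.

The identity path does not remove orthogonal blindness entirely. A nonlinear form of it constrains the total rank. The proof is in Appendix A.

**Theorem 1 (Total Rank Lower Bound).** *Suppose that either*

*(a) $R<\lfloor n/2\rfloor$, or*

*(b) $R<n$ and $m\ge 2n$.*

*Then there are a polynomial map $f:[0,1]^n\to\mathbb R^m$ and $\epsilon_0>0$ such that every network of total rank at most $R$, with any continuous activation, width and depth, has uniform error at least $\epsilon_0$ on $f$. This remains true if each $\alpha I$ is replaced by an arbitrary diagonal matrix.*

## 4 The Common-Drift Framework

We next describe what scalar layers can do on their own. Proofs are in Appendix B.

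**Assumption 1.** The activation $\rho$ is continuous, nonconstant, and continuously differentiable outside a finite set.

A *Möbius function* is $(az+b)/(cz+d)$ with $ad\ne bc$. Nonconstant affine functions are included.

**Definition 2 (Bending).** The activation *bends* if at least one of the following holds.

- **(B1)** On some compact interval, $\rho$ is $C^1$, has nowhere vanishing derivative, and is not a Möbius function.
- **(B2)** At some point, $\rho$ has two different nonzero one-sided derivatives of the same sign.

Tanh, sigmoid, Softplus, GELU, SiLU, ELU, softsign and squared ReLU satisfy (B1). Leaky ReLU satisfies (B2).

A map from a compact subset of $\mathbb R^N$ to $\mathbb R^N$ *costs $R$* if it is a uniform limit of blocks of total rank at most $R$. Costs add under composition. To see this, fix the outer approximant first, then take the inner one accurate enough, and note that update ranks are subadditive under matrix products.

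**Definition 3 (Free Map).** A continuous function $c$ on a compact interval $I$ is *free* if $(z,y)\mapsto(c(z),y)$ costs $0$ on $I\times[-Y,Y]$ for every $Y$.

Scalar layers act coordinatewise. At any width, a free map can therefore be applied to one coordinate at no cost, leaving the others unchanged.

**Theorem 2 (Common Drift).** *Let $\rho$ bend, let $I$ be a compact interval, and let $h_1,\dots,h_K\in C(I)$. After an arbitrarily small uniform change of the $h_j$, there are $w\in C(I)$ and a sequence $\tau\to0^+$ along which there are free maps*

$$T_h=\mathrm{id}+\tau\,(w+h)+o(\tau)\quad\text{uniformly on }I,\qquad h\in\{0,h_1,\dots,h_K\}.$$

The drift $w$ accommodates one-sided constraints. For example, width-one tanh networks all have nonpositive Schwarzian derivative. Since $w$ does not depend on $h$, one reference neuron can record the drift, and one rank-one layer can subtract it from any number of neurons at once.

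## 5 Universal Approximation with Bounded Total Rank

**Theorem 3 (Bounded Total Rank UAT).** *Let $\rho$ satisfy Assumption 1 and bend. Let $\mathcal K\subset\mathbb R^n$ be compact, let $\mu$ be a finite Borel measure on $\mathcal K$, and let $1\le p<\infty$. Then $\mathcal N(N,R)$ is dense in each of the following cases.*

| | Space | Width $N$ | Total rank $R$ |
|---|---|---|---|
| (a) | $C(\mathcal K,\mathbb R^m)$ | $n+m+3$ | $2n+4$ |
| (b) | $C(\mathcal K,\mathbb R^m)$ | $n+m+1$ | $6n+4$ |
| (c) | $C(\mathcal K,\mathbb R^m)$ | $n+1+(2n+1)(m+1)$ | $n+m+1$ |
| (d) | $L^p(\mu;\mathbb R^m)$ | $n+m+1$ | $4$ |

The proof, in Appendix C, uses only free maps and rank-one layers. Consecutive rank-one layers can be separated by the approximate identity $(\rho(b+hz)-\rho(b))/(h\rho'(b))$ of Kidger and Lyons. Thus $R$ also bounds the number of non-scalar layers, each of which has update rank one.

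Let $R^*(n,m)$ be the least total rank that is uniformly universal on $[0,1]^n$ at some finite width. For bending activations, Theorems 1 and 3 give $R^*(n,m)=\Theta(n)$ uniformly in $m$. In particular,

$$\lfloor n/2\rfloor\le R^*(n,1)\le n+2,\qquad n\le R^*(n,m)\le 2n+4\quad(m\ge 2n).$$

So affine collapse disappears completely, since the cost does not grow with $m$. Orthogonal blindness disappears in $L^p$ and survives, up to a constant factor, in the uniform norm.

## 6 The Exact Class of Activations

A *chain* is a block of width one whose affine maps are nonconstant.

**Definition 4 (Rigidity).** The activation is *rigid* if one of the following holds.

- **(R1)** It is a Möbius function on one closed interval, possibly unbounded, and is constant on each component of the complement.
- **(R2)** It is affine on each of finitely many disjoint compact intervals, and is constant on each component of the complement of their union.

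ReLU, ReLU6 and hard tanh are rigid. The absolute value and soft thresholding neither bend nor are rigid. The following theorem is proved in Appendix D.

**Theorem 4 (Classification).** *Under Assumption 1, the following are equivalent.*

1. *The activation is not rigid.*
2. *Differences of two chains are dense in $C[0,1]$.*
3. *For all $n,m$, the class $\mathcal N\big((4n+3)(n+m),\ 5n+2m+2\big)$ is dense in $C([0,1]^n,\mathbb R^m)$.*
4. *For some $n,m\ge1$ and some finite $N,R$, the class $\mathcal N(N,R)$ is dense in $C([0,1]^n,\mathbb R^m)$.*

**Remark (The cost for ReLU).** On a bounded interval, a ReLU chain is a constant plus a linear combination of two ReLU units (see Appendix D.3). On the cube, $\mathcal N(N,R)$ therefore lies in a single ReLU architecture with $O(N^2(R+1))$ weights. An architecture that approximates the unit ball of $W^{s,\infty}([0,1]^n)$ within $\epsilon$ needs $\Omega(\epsilon^{-n/(2s)})$ weights (Yarotsky, 2017, Theorem 4(a)). Theorem 6 of Chen et al. attains this order with rank-one layers at width $25n+31$. At that width, ReLU thus needs total rank $\Theta(\epsilon^{-n/(2s)})$, while Softplus and leaky ReLU need at most $n+2$.

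## 7 Conclusion

At fixed width, the neurons of a universal DLoR network need to exchange only boundedly many real numbers, unless the activation is rigid. For bending activations the optimal number has order $n$ in the uniform norm and is at most four in $L^p$. We have not determined the leading constant of $R^*(n,m)$, or whether four is optimal for activations such as tanh. The constructions use unbounded depth and precise cancellations, and they make no claim about training.

## Appendix A. Proofs for Section 3

Write the updates as sums of rank-one terms $u_jv_j^T$, $1\le j\le R$, in the order of their layers, padding with zeros if needed. The $j$th *message* is $v_j^Tz$, where $z$ is the input of the corresponding layer.

For $s\in\mathbb R^R$, the *run with prescribed messages $s$* replaces each $u_jv_j^Tz$ by $u_js_j$. In this run, each coordinate depends only on its own initial value and on $s$. If the values $v_j^Tz$ computed in this run equal the $s_j$, it is the true run.

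### A.1 Proof of Theorem 1(a)

We may take $m=1$. Set all but $2R+2$ inputs to zero and write the rest as $(a,b)$, with $a,b\in[0,1]^{R+1}$. In the run with prescribed messages $s$, the vector of values $v_j^Tz$ and the output have the forms

$$F(a,s)+G(b,s)\in\mathbb R^R,\qquad F_0(a,s)+G_0(b,s)\in\mathbb R.$$

All four functions are continuous. The $j$th components of $F$ and $G$ depend on $s$ only through $s_1,\dots,s_{j-1}$.

*Step 1: a compact family of grids.* Fix $t=2^h>2R+1$ and take the complete binary tree with $t$ leaves. Let $M\cong(S^R)^{t-1}$ be the space of labelings of its edges by unit vectors of $\mathbb R^{R+1}$ in which sibling edges have opposite labels. For $\xi\in M$ and a leaf $\ell$ reached from the root along $e_1,\dots,e_h$, put

$$p_\ell(\xi)=\tfrac12\mathbf 1+\sum_{i=1}^h4^{-i}\xi(e_i)\in[0,1]^{R+1}.$$

These $t$ points are distinct, because $4^{-i}>\sum_{i'>i}4^{-i'}$.

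*Step 2: a Borsuk–Ulam property.* Let $V$ be the vector space of labelings by vectors of $\mathbb R^R$ with opposite labels on siblings. The automorphism group $\Gamma$ of the tree has order $2^{t-1}$ and acts on $M$ and $V$. It acts freely on $M$, since each nontrivial automorphism swaps some pair of sibling edges.

Deleting the last coordinate of every label is an equivariant map $M\to V$ between spaces of equal dimension. Its $2^{t-1}$ zeros are nondegenerate and form one orbit. Hence the vector bundle $(M^2\times V^2)/\Gamma^2$ over the closed manifold $M^2/\Gamma^2$ has a transverse section with exactly one zero. Its mod 2 Euler class is nonzero, so every continuous $\Gamma^2$-equivariant map $M^2\to V^2$ has a zero.

*Step 3: every network is additive on some grid.* For $(\xi,\xi')\in M^2$, define $s=s(\xi,\xi')$ by

$$s=\frac1t\sum_\ell F(p_\ell(\xi),s)+\frac1t\sum_\ell G(p_\ell(\xi'),s).$$

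This system is triangular, so its solution is unique, continuous and $\Gamma^2$-invariant. Label each edge by the sum of $F(p_\ell(\xi),s)$ over the leaves below it, minus the same sum for its sibling. Doing likewise with $G$ and $\xi'$ gives an equivariant map $M^2\to V^2$.

At a zero of this map, induction from the leaves shows that $F(p_\ell(\xi),s)$ and $G(p_\ell(\xi'),s)$ do not depend on $\ell$. So $s$ is the true message vector at all $t^2$ inputs $(p_\ell(\xi),p_{\ell'}(\xi'))$. The matrix of outputs on this grid is therefore *additive*, meaning that its entries have the form $\sigma_\ell+\sigma'_{\ell'}$.

*Step 4: a generic polynomial is additive on no grid.* Let $\mathcal P$ be the space of polynomials in $(a,b)$ of degree at most $2t-2$. Products of interpolation polynomials show that evaluation on any of our grids maps $\mathcal P$ onto $\mathbb R^{t\times t}$. Additive matrices have codimension $(t-1)^2$. The triples $(f,\xi,\xi')$ with additive evaluation matrix thus form a vector bundle over $M^2$ of total dimension

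$$\dim\mathcal P-(t-1)^2+2R(t-1)<\dim\mathcal P.$$

Its projection to $\mathcal P$ is a null set. Choose $f$ outside it. By compactness of $M^2$, the evaluation matrices of $f$ have entrywise maximum distance at least some $\epsilon_0>0$ from the additive matrices. Step 3 finishes the proof. ∎

### A.2 Proof of Theorem 1(b)

Take $f(x)=Wx$, where every $n$ rows of $W$ are independent. At least $n$ output coordinates start as padding, so they depend on $x$ only through the messages. Since $R<n$, the Borsuk–Ulam theorem gives antipodal points of the sphere inscribed in the cube with equal messages. These points are at distance one. At one of them, the Euclidean error is at least half the minimum of the least singular values of the $n\times n$ submatrices of $W$. ∎

## Appendix B. Proofs for Section 4

Free maps include translations and are closed under restriction, composition and uniform limits. They are also closed under conjugation by any nonconstant affine map, because a scalar layer can rescale both coordinates together.

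### B.1 Theorem 2 under (B2)

Rescaling $\rho$ around the kink gives, in the limit, the function $\Lambda(z)=\max(z,0)+\lambda\min(z,0)$ with $\lambda>0$, $\lambda\ne1$. So $(z,y)\mapsto(\Lambda(z),\Lambda(y))$ costs $0$. Translating coordinates into the appropriate half-lines shows that $\Lambda$ and $z\mapsto\lambda^{\pm1}z$ are free. By conjugation, so is $-\Lambda(-z)$.

Adding one kink at a time, every continuous piecewise affine function with slopes in $\lambda^{\mathbb Z}$ is free. Any positive slope can be imitated by alternating a larger and a smaller such slope, so every increasing continuous function is free. Make the $h_j$ smooth, and take $w=0$ and $T_h=\mathrm{id}+\tau h$. ∎

### B.2 Tangents under (B1)

Let $J$ be the interval in (B1), and let $b,b'$ be interior points. The rank-zero blocks

$$(z,y)\mapsto\frac{\big(\rho(b'+\delta z)-\rho(b'),\ \rho(b+\delta y)-\rho(b)\big)}{\delta\rho'(b)}$$

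show, as $\delta\to0$, that multiplication by $\rho'(b')/\rho'(b)$ is free. These ratios fill a neighborhood of $1$. Hence **every increasing affine map is free**.

We can now rescale the coordinates separately, so

$$(z,y)\mapsto\left(\frac{\rho(z)}{\rho'(b)},\ \frac{\rho(b+\delta y)-\rho(b)}{\delta\rho'(b)}\right)$$

costs $0$ for $\delta>0$. Letting $\delta\to0$ shows that **$\rho/\rho'(b)$ is free**.

Given a sequence $t_k\to0^+$, call a continuous function $v$ on an open interval $U$ a *tangent* if, on each compact subinterval, there are free maps $\mathrm{id}+t_kv+o(t_k)$. For a fixed sequence, the following rules hold.

- **(T1)** Affine functions are tangents. Sums of tangents are tangents, by composition and uniform continuity.
- **(T2)** If $v$ is a tangent on $U$ and $\mu:U'\to U$ is affine and nonconstant, conjugation makes $(v\circ\mu)/\mu'$ a tangent on $U'$. The same holds for a Möbius function $\mu$ if $\mu$ and $\mu^{-1}$ are free on compact intervals without poles.
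- **(T3)** If on each compact subinterval $v$ is a uniform limit of tangents, then $v$ is a tangent.

**Lemma 1.** *If a non-affine polynomial is a tangent, then every increasing Möbius function is free on every compact interval without its pole.*

*Proof.* Call the polynomial $v$, and choose $z_0\in U$ with $v''(z_0)\ne0$. For a positive integer $M$ and $a=\pm2/(Mv''(z_0))$, rules (T1) and (T2) make

$$M\,\frac{v(z_0+az)-v(z_0)-av'(z_0)z}{a}$$

a tangent. As $M\to\infty$, the domains exhaust $\mathbb R$ and these functions converge locally uniformly to $\pm z^2$. So both $z^2$ and $-z^2$ are tangents on $\mathbb R$.

Iterating the corresponding free maps $\lfloor |s|/t_k\rfloor$ times is Euler's method for $\dot z=\pm z^2$, with local error $o(t_k)$. It converges uniformly to $z/(1-sz)$ on every compact interval where $sz<1$. Composing with increasing affine maps gives all the stated functions. ∎

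The next lemma produces tangents without assuming any higher derivatives.

**Lemma 2.** *(a) For some sequence $(t_k)$, there is a non-affine tangent on $(0,1)$.*

*(b) If the conclusion of Lemma 1 holds, then for some sequence $(t_k)$ there is a tangent on $(0,1)$ that is not a polynomial of degree at most two.*

*Proof.* For a strictly monotone $\varphi$ and an interval $D=[x,x+\delta]$, put

$$\varphi_D(z)=\frac{\varphi(x+\delta z)-\varphi(x)}{\varphi(x+\delta)-\varphi(x)}\quad(0\le z\le1),\qquad a(\varphi,D)=\varphi_D(\tfrac12)-\tfrac12.$$

The Möbius function that fixes $0$ and $1$ and sends $\frac12$ to $\frac12+a$ is

$$\mu_a(z)=\frac{(1+2a)z}{1-2a+4az}=z+4az(1-z)+O(a^2).$$

Let $\tilde\varphi_D=\mu_{a(\varphi,D)}^{-1}\circ\varphi_D$. It fixes $0,\frac12,1$, and it is unchanged when $\varphi$ is followed by a Möbius function.

For $D\subset J$, let $\psi_D=\rho_D$ in case (a) and $\psi_D=\tilde\rho_D$ in case (b). These maps are free. They tend to the identity in $C^1$, uniformly as $|D|\to0$. The numbers

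$$\sigma_k=\sup_{|D|\le1/k}\|\psi_D-\mathrm{id}\|_\infty$$

tend to zero, and they are positive because $\rho$ is not Möbius on $J$. Choose $D_k$ with $|D_k|\le1/k$ such that $g_k=\psi_{D_k}$ satisfies $t_k:=\|g_k-\mathrm{id}\|_\infty\ge\sigma_k/2$. We claim that, for large $k$,

$$|a(g_k,D)|\le Ct_k\quad\text{for every dyadic interval }D\subset[0,1].\tag{1}$$

Let $D^*\subset D_k$ correspond to $D$. In case (a), $(g_k)_D=\rho_{D^*}$, which gives (1) with $C=2$.

In case (b), write $a=a(g_k,D)$. This tends to zero uniformly in $D$, because $g_k\to\mathrm{id}$ in $C^1$. Möbius invariance gives

$$(g_k)_D(z)=\mu_a(\tilde\rho_{D^*}(z))=z+4az(1-z)+O(a^2+t_k).$$

Evaluating at $\frac14,\frac12,\frac34$ shows that either half $D'$ of $D$ satisfies $a(g_k,D')=a/2+O(a^2+t_k)$. For large $k$, therefore, $|a(g_k,D')|\le\frac34|a|+C't_k$. Since $a(g_k,[0,1])=0$, induction proves (1).

Put $v_k=(g_k-\mathrm{id})/t_k$. By (1) and $g_k'\le2$, the value of $v_k$ at the midpoint of a dyadic interval $D$ differs from the mean of its endpoint values by at most $2C|D|$. Summing over levels, $v_k$ is within $4C2^{-j}$ of its piecewise affine interpolant of mesh $2^{-j}$. As $\|v_k\|_\infty=1$, the sequence is precompact in $C[0,1]$.

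Along a subsequence it converges to a tangent of norm one. This tangent vanishes at $0,1$ in case (a) and at $0,\frac12,1$ in case (b), which proves both assertions. ∎

### B.3 Theorem 2 under (B1)

*Step 1: there is a non-polynomial tangent.* If the tangent from Lemma 2(a) is not a polynomial, we are done. Otherwise Lemmas 1 and 2(b) give a tangent $v$, along another sequence, that is not a polynomial of degree at most two. If $v$ is a polynomial, then (T2) with $\mu(z)=-1/z$ gives the tangent $z^2v(-1/z)$ on $(-\infty,-1)$. This is not a polynomial, since $\deg v\ge3$. Fix a non-polynomial tangent $v$ on an interval $U$, together with its sequence.

*Step 2: tangents span a dense subspace.* The functions $v(az+b)/a$ with $a\ne0$ and $aI+b\subset U$ are tangents near $I$. Suppose a nonzero signed measure $\nu$ on $I$ annihilates them, and choose $j$ with $\int z^j\,d\nu\ne0$. For $\varphi\in C_c^\infty(U)$ and all small $a$,

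$$\iint v(b)\,\varphi(b-az)\,db\,d\nu(z)=0.$$

Differentiating $j$ times at $a=0$ gives $\int v\varphi^{(j)}=0$. Then $v$ is a polynomial, a contradiction.

*Step 3: a common drift.* Rational combinations of tangents are dense in $C(I)$. By (T1), after a small change we may write $h_j=(v_j^+-v_j^-)/M$, with tangents $v_j^\pm$ and one positive integer $M$. Set $w=\sum_jv_j^-/M$ and $\tau=Mt_k$. Both $Mw$ and

$$M(w+h_j)=v_j^++\sum_{i\ne j}v_i^-$$

are tangents, which gives the maps $T_0$ and $T_{h_j}$. ∎

## Appendix C. Proofs for Section 5

We use the following form of Kolmogorov's theorem, as stated in Maiorov and Pinkus (1999).

**Superposition Theorem.** *There are $\lambda_j>0$ with $\sum_{j=1}^n\lambda_j\le1$ and continuous functions $\phi_q:[0,1]\to[0,1]$ such that every $f\in C([0,1]^n)$ equals $\sum_{q=1}^{2n+1}g\big(\sum_j\lambda_j\phi_q(x_j)\big)$ for some $g\in C[0,1]$.*

**Proposition 1.** *Let $\rho$ bend, and let $f:[0,1]^n\to\mathbb R^m$ have components*

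$$f_i(x)=\sum_{q=1}^Qg_{q,i}(u_q(x)),\qquad u_q(x)=\sum_{j=1}^n\phi_{q,j}(x_j),$$

*with continuous $g_{q,i}$ and $\phi_{q,j}$. Then $f$ is in the uniform closure of each of*

$$\mathcal N(n+m+3,\,Q+3),\qquad\mathcal N(n+m+1,\,3Q+1),\qquad\mathcal N\big(n+1+Q(m+1),\,n+m+1\big).$$

*Proof.* Extend all univariate functions to a compact interval $I$ whose interior contains $[0,1]$ and the ranges of the $u_q$. Put $g_{q,0}=0$ and $\phi_{0,j}=0$. In each construction, apply Theorem 2 to the finitely many subscripts of $T$ that occur. This changes $f$ by an arbitrarily small amount. By uniform continuity,

$$T_h(z')-z'=\tau\,(w(z)+h(z))+o(\tau)\quad\text{whenever }z'=z+o(1).\tag{2}$$

All estimates below are uniform in $x$. Let $\Sigma$ denote the current sum of the $n$ input coordinates.

*Accumulating the outputs.* The first two constructions use coordinates $y_0,\dots,y_m$, initially zero. Round $q$ has two steps.

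1. *Load:* add one common number to all $y_i$, so that $y_0$ becomes $u_q(x)+o(1)$.
2. *Write:* apply $T_{g_{q,i}}$ to $y_i$ for $0\le i\le m$.

Loading preserves the differences $y_i-y_0$ exactly, and writing costs nothing. By (2) and induction, after round $q$,

$$y_i-y_0=\tau\sum_{q'\le q}g_{q',i}(u_{q'}(x))+o(\tau).$$

A final rank-one layer subtracts $y_0$ from every $y_i$ and multiplies the state by $1/\tau$. The output is $f(x)+o(1)$. It remains to implement the loads.

*First construction.* Store $\Sigma$ in an extra coordinate $e_0$. Apply $T_0$ to every input coordinate, and store the new $\Sigma$ in another coordinate $e_1$. This costs $2$.

In round $q$, apply $T_{\phi_{q,j}-\phi_{q-1,j}}$ to input coordinate $j$. By (2), it now holds

$$x_j+\tau\big((q+1)w(x_j)+\phi_{q,j}(x_j)\big)+o(\tau).$$

Hence $\tau^{-1}(\Sigma-(q+1)e_1+qe_0)=u_q(x)+o(1)$. Adding this linear functional, minus $y_0$, to every $y_i$ takes one rank-one layer. The total cost is $2+Q+1$.

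*Second construction.* In round $q$, load as follows.

1. Add $\Sigma/\tau-y_0$ to every $y_i$, then apply $T_0$ to each input coordinate.
2. Add $-2\Sigma/\tau$ to every $y_i$, then apply $T_{\phi_{q,j}}$ to input coordinate $j$.
3. Add $\Sigma/\tau$ to every $y_i$.

The input coordinates stay within $O(\tau)$ of $x$. By (2), the second difference of the three sums is $\tau u_q(x)+o(\tau)$, as required. The total cost is $3Q+1$.

*Third construction.* Use coordinates $y_0$ and $y_{q,i}$, for $1\le q\le Q$ and $0\le i\le m$. For $j=1,\dots,n$, add $x_j-y_0$ to all of them, then apply $T_0$ to $y_0$ and $T_{\phi_{q,j}}$ to $y_{q,i}$. This costs $n$. Afterwards $y_{q,i}-y_0=\tau u_q(x)+o(\tau)$, with exactly the same value for every $i$.

One rank-one layer replaces each $y_{q,i}$ by $(y_{q,i}-y_0)/\tau$. Now apply $T_{g_{q,i}}$ to $y_{q,i}$. Then

$$\tau^{-1}\sum_q(y_{q,i}-y_{q,0})=f_i(x)+o(1).$$

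Writing these $m$ values into $y_{1,1},\dots,y_{1,m}$ costs $m$. The total is $n+1+m$. ∎

**Proof of Theorem 3.** By rescaling and Tietze extension, we may work on $[0,1]^n$. Parts (a)–(c) follow from the Superposition Theorem and Proposition 1 with $Q=2n+1$.

For (d), it suffices to approximate a continuous $f$. We use the standard encoding of cells (cf. Park et al., 2021). Divide $[0,1]$ into $L$ short intervals whose interior endpoints are not atoms of any marginal of $\mu$, and delete small neighborhoods of those endpoints. Let $\phi_j$ be continuous and equal to $lL^{j-1}$ on what remains of interval $l$, for $0\le l<L$.

Then $u=\sum_j\phi_j(x_j)$ takes distinct constant values on the remaining product cells, whose complement has arbitrarily small measure. Let $g:\mathbb R\to\mathbb R^m$ be continuous, bounded by $\|f\|_\infty$, and send the code of each cell to a value of $f$ on that cell. Then $g\circ u$ is arbitrarily close to $f$ in $L^p(\mu)$. Apply the second construction with $Q=1$. ∎

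## Appendix D. Proofs for Section 6

Let $\mathcal C$ denote the functions on compact intervals that are uniform limits of chains. It contains all affine functions and is closed under composition. The implication (3)⇒(4) of Theorem 4 is trivial.

### D.1 Proof of (1)⇒(2)

If $\rho$ bends, use $(T_h-T_0)/\tau\to h$, noting that free maps lie in $\mathcal C$. Assume from now on that $\rho$ does not bend.

*Step 1: the shape of $\rho$.* Let $U$ be a component of the complement of the finite set in Assumption 1. Since (B1) fails, $\rho$ is Möbius on each component of $U\cap\{\rho'\ne0\}$. Such a component has no endpoint in $U$, because the derivative of a Möbius function does not vanish. So $\rho$ is Möbius or constant on $U$.

Call a maximal closed interval on which $\rho$ is Möbius a *ramp*. If two ramps touch, the one-sided derivatives there have opposite signs: equal derivatives would give (B1), and different derivatives of the same sign would give (B2). As $\rho$ is not rigid, there are two cases.

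- *Fold:* two ramps touch.
- *Plateau:* there are at least two ramps, no two touch, and some ramp is unbounded or non-affine.

*Step 2: a model recursion.* For $\lambda\ne0$ and $d\ge0$, let

$$\Theta_d(z)=\lambda\min(z,0)+\max(z-d,0).$$

Take $d_l\ge0$ and $w_l>0$ with $w_{l+1}>|\lambda|w_l$. Put $a_0=0$ and $a_{l+1}=a_l+w_l+d_l$. On $[0,\infty)$, define

$$c_0(x)=x,\qquad c_{l+1}=\Theta_{d_l}(c_l-w_l).$$

By induction, $c_l(x)=x-a_l$ for $x\ge a_l$, and $c_l\le w_l$ on $[0,a_l]$. Indeed, these two facts give $c_{l+1}=\lambda(c_l-w_l)$ on $[0,a_l+w_l]$, then $c_{l+1}=0$ up to $a_{l+1}$, and $c_{l+1}(x)=x-a_{l+1}$ afterwards. If $\lambda>0$, then $c_{l+1}\le0$ on $[0,a_{l+1}]$. If $\lambda<0$, every $c_l$ is nonnegative, so $c_{l+1}\le|\lambda|w_l<w_{l+1}$ there. It follows that on $[0,a_L]$,

$$c_L(x)=\text{const}+\sum_{l=0}^{L-1}\lambda^{L-l}\min\{(x-a_l)_+,\,w_l\}.\tag{3}$$

Let $g\in C[0,1]$, take $a_L=1$, and put $\beta_0=0$ and $\beta_l=g(a_l)-g(a_{l-1})$. It suffices to approximate, by differences of members of $\mathcal C$, a function

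$$\text{const}+\sum_{l=1}^{L-1}\beta_lr_l,\tag{4}$$

where $r_l$ rises monotonically from $0$ to $1$ in an arbitrarily small neighborhood of $a_l$. The constant can be adjusted freely, and (4) then approximates $g$ when the mesh is small.

*Step 3: the fold case.* Rescaling around the common endpoint gives $\Theta_0\in\mathcal C$ for some $\lambda<0$. Replacing $\Theta_0(z)$ by $\Theta_0(-z)/|\lambda|$ if needed, assume $|\lambda|\le1$.

Take $d_l=0$ and a fine partition with strictly increasing gaps $w_l$. By (3), $c_L$ has a nonzero slope jump $\gamma_l$ at each interior point $a_l$. For small $\eta$, the points $a_l-\eta\beta_l/\gamma_l$ still have increasing gaps, so they define another member $c_L'$ of $\mathcal C$. The quotient $(c_L'-c_L)/\eta$ has the form (4).

*Step 4: a normal form in the plateau case.* We claim that for some $\kappa>0$ and $\lambda\ne0$ there is a function $\theta$, lying in $\mathcal C$ on every $[-\kappa,Z]$, with

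$$\theta(z)=\lambda z+O(z^2)\ \text{ on }[-\kappa,0],\qquad\theta(z)=(z-1)_+\ \text{ on }[0,\infty).$$

If all ramps are affine, one is unbounded, and affine changes of the argument and value of $\rho$ give $\theta$.

Otherwise, affine changes of a non-affine ramp put $z/(1-s_0z)$ in $\mathcal C$ near zero, for some $s_0\ne0$. Conjugating by $z\mapsto az$ multiplies $s_0$ by $a$ and scales the domain by $1/|a|$. Composition adds the parameters. Hence $\mathcal C$ contains every Möbius function on every compact interval without its pole.

Normalize the plateau between two consecutive ramps to be $[0,1]$, with value zero. Choose $\delta>0$ so that $[1,1+\delta]$ lies in the right ramp. The function $P(z)=(1+\delta)z/(z+\delta)$ fixes $0$ and $1$ and maps $[1,\infty)$ onto $[1,1+\delta)$. Let $\hat P$ be the Möbius function with $\hat P(\rho(P(z)))=z-1$ for $z\ge1$. Its pole is $\rho(1+\delta)\ne0$. Then $\theta=\hat P\circ\rho\circ P$ has the required form for small $\kappa$.

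*Step 5: the plateau case.* Take $a_l=l/L$, $w_l=\eta\omega_l$ and $d_l=1/L-w_l$. The admissible vectors $\omega$ form a nonempty open cone. So there are two of them, $\omega$ and $\omega'$, with $\lambda^{L-l}(\omega_l'-\omega_l)=\beta_l$. By (3), the corresponding quotient $(c_L'-c_L)/\eta$ has the form (4).

In both recursions, the arguments of $\Theta_{d_l}$ are bounded below by $-O(\eta)$. On that range, $d_l\theta(z/d_l)=\Theta_{d_l}(z)+O(\eta^2)$. Since $\Theta_{d_l}$ is Lipschitz and $L$ is fixed, substituting these members of $\mathcal C$ changes the quotient by only $O(\eta)$. ∎

### D.2 Proof of (2)⇒(3)

Put $Q=2n+1$ and apply the Superposition Theorem to each component of the target. Approximate each outer function by a difference of chains $g_i^+-g_i^-$, and then each inner function by a difference $\phi_q^+-\phi_q^-$.

Divide the coordinates into the following groups, in this order:

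- the $n$ inputs;
- $2Q$ groups $X_{q,\pm}$ of size $n$;
- $2m$ groups $U_{i,\pm}$ of size $Q$;
- the $m$ outputs.

The width is $(4n+3)(n+m)$. Each group other than the outputs acts once on later groups and is never read again.

- The input group adds $x$ to every $X_{q,\pm}$. This has rank $n$.
- The group $X_{q,\pm}$ adds $\pm\sum_j\lambda_j\phi_q^\pm(x_j)$ to coordinate $q$ of every $U$-group. This has rank one.
- The group $U_{i,\pm}$, which then holds $(u_q)_q$, adds $\pm\sum_qg_i^\pm(u_q)$ to output $i$. This has rank one.

The ranks sum to $5n+2m+2$. Each step has the form $y\mapsto y+Hc(z)$, where $z$ is the acting group, $y$ comprises the later groups, and $c$ is one chain applied coordinatewise.

To realize such a step, fix $b$ with $\rho'(b)\ne0$ and run $c$ on $z$ using scalar layers. Choose the biases of the later coordinates so that the value $0$ meets every activation at $b$ and ends at $0$. Those coordinates then undergo a map $\pi$ with $\pi(0)=0$ and $\beta:=\pi'(0)\ne0$.

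Let $D$ be an invertible diagonal matrix. Append the layer with scalar part $(\beta\eta)^{-1}$ whose update adds $DH$ times the acting group to the later groups. Its update rank is $\operatorname{rank}H$. On input $(z,\eta Dy)$, the later groups become

$$\frac{\pi(\eta Dy)}{\beta\eta}+DHc(z)\ \longrightarrow\ D\,(y+Hc(z))\qquad(\eta\to0),$$

uniformly on compact sets.

Now argue backwards, starting from $D=I$ on the outputs. Suppose the remaining steps are realized with error less than $\epsilon$ by a block that expects its input multiplied by $D$. For small $\eta$, the same holds with one more step in front and $\operatorname{diag}(I,\eta D)$ in place of $D$. Before the first step, all later groups are zero, so no initial rescaling is needed. ∎

### D.3 Proof of (4)⇒(1)

Let $\rho$ be rigid, fix $N$ and $R$, and restrict a network in $\mathcal N(N,R)$ to the inputs $(t,0,\dots,0)$. The network consists of at most $R$ affine maps and at most $R+1$ stages in which each coordinate undergoes a chain or a constant map.

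We claim that there are $\ell>0$ and $\Delta<\infty$, depending only on $\rho,N,R$, such that every output is rational of degree at most $\Delta$ on some interval of length $\ell$.

*Case (R1).* Functions of type (R1), together with constants, are closed under composition. This follows from monotonicity and the fact that Möbius functions form a group. So every chain has at most three pieces, each Möbius or constant. For ReLU, the middle piece is affine.

Suppose all coordinates are rational of degree at most $\Delta_0$ on an interval. A nonconstant coordinate meets each of the two breakpoints of its next chain at most $\Delta_0$ times. On a subinterval of relative length at least $1/(2N\Delta_0+1)$, the next stage therefore preserves the degree bound. An affine map raises the bound to at most $N\Delta_0$. The claim follows by induction.

*Case (R2).* We may assume there are at least two ramps. Suppose they lie in $[-B,B]$ and are separated by gaps of length at least $d$, so that $d\le2B$. We show that on any interval $I$, every chain is affine on a subinterval of length at least $\vartheta|I|$, where $\vartheta=d/(24B)$.

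Call a continuous function on $I$ *simple* if it is affine on a subinterval $I'$ and constant on either side of it. If the chain is simple, take the longest of its three pieces. Otherwise, let $\varphi$ be the input of the first activation whose output is not simple. Then $\varphi$ is simple, and $J=\varphi(I')$ meets two ramps, so $J$ contains a whole gap.

If $|I'|<|I|/3$, then $\varphi$ is already constant on an interval of length at least $|I|/3$. If $|I'|\ge|I|/3$, note that $\rho$ is constant on a subinterval of $J$ of relative length at least $d/(8B)$. For $|J|\le4B$ take the gap, and otherwise take the longer component of $J\setminus[-B,B]$. In each case $\rho\circ\varphi$ is constant on an interval of length at least $\vartheta|I|$, and the rest of the chain keeps it constant.

Applying this to the at most $N(R+1)$ chains in turn proves the claim with $\Delta=1$ and $\ell=\vartheta^{N(R+1)}$.

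*Conclusion.* A function with uniform error less than one on $\sin(\omega t)$ changes sign at least $\omega\ell/\pi-2$ times on each interval of length $\ell$. For large $\omega$ this exceeds $\Delta$. So $\mathcal N(N,R)$ is not dense. ∎
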